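# Quasiconcave and Isotonic Regression: Sharp Entropy Bounds and Threshold-based Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a bounded regression function can be estimated when it is known only to be quasiconcave, or only to be monotone in each coordinate. We find the covering and bracketing entropies of both classes up to constant factors, in every dimension $d\ge2$ and every $L_q$ norm with $1\le q<\infty$. For monotone functions, this proves a conjecture of Gao and Wellner (2007). The minimax squared error of quasiconcave regression turns out to be of order $n^{-4/7}$ with two features and $n^{-1/2}$ with three, and that of bivariate isotonic regression is of order $n^{-1/2}$. We also show that strongly stochastically transitive comparison matrices on $n$ items can be estimated at the optimal rate $1/n$, with no logarithmic factor. All of these results come from one construction, which represents a regressor by its threshold classifiers and coarsens the grid of thresholds as it refines the grid of features.

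## 1 Introduction

In many prediction tasks, the analyst has no parametric model but knows something about the shape of the regression function. Output does not fall when inputs rise, a mixture of two acceptable input bundles is acceptable, and a stronger player has better odds against every opponent. Such assumptions allow estimation without any smoothness, and the attainable accuracy is governed by the metric entropy of the resulting class (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999).

For monotone and quasiconcave functions, the minimax rates are understood when there are many features. However, gaps remain with two or three features, which is where these models are often used. This paper closes the following gaps in mean squared error.

| Problem | Earlier lower bound | Earlier upper bound | Minimax rate |
|---|---|---|---|
| Quasiconcave, $d=2$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-4/7}$ |
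| Quasiconcave, $d=3$ | $n^{-1/2}$ | $n^{-1/2}\,\mathrm{polylog}\,n$ | $n^{-1/2}$ |
| Isotonic, $d=2$ | $n^{-1/2}$ | $n^{-1/2}\,\mathrm{polylog}\,n$ | $n^{-1/2}$ |
| Pairwise comparisons, $n$ items | $n^{-1}$ | $n^{-1}\log^2n$ | $n^{-1}$ |

The closest prior work is by Gao & Wellner (2007). They show that monotone functions on $[0,1]^d$ have $L_q$ entropy of order $\varepsilon^{-\max\{d,\,q(d-1)\}}$, except at the critical value $q=d/(d-1)$, where their upper bound has an extra power of $\log(1/\varepsilon)$. They conjecture that this factor is unnecessary. They remove it for covering numbers when $d\ge3$, which leaves bracketing in every dimension and the statistically central case $d=q=2$. In that case, treating the functions as having bounded variation (Cohen et al., 1999) still costs one logarithm. The risk bounds of Chatterjee et al. (2018), Han et al. (2019) and Deng & Zhang (2020) also carry logarithms when $d=2$. We prove the conjecture in full.

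Mukherjee et al. (2024) analyze least squares for quasiconvex, or equivalently quasiconcave, regression. For $d\ge4$, their rate matches the lower bound $n^{-2/(d+1)}$ for estimating one convex set (see Brunel, 2013). To our knowledge, the minimax rate was unknown for $d=2$ and $d=3$. We show that in the plane neither of the earlier exponents is the right one.

For pairwise comparisons under strong stochastic transitivity, the earlier bounds in the table are due to Shah et al. (2017), and Mao et al. (2020) treat rectangular matrices with two unknown permutations. Mao et al. (2018) obtain a rate without logarithms in the related noisy-sorting model, by bounding the local entropy of permutations. We follow that strategy, together with a rearrangement step of the kind used by Flammarion et al. (2019), and obtain such a rate for the whole class.

Our starting point is the reduction that Agarwal et al. (2019) designed for fair regression. They append a threshold $z$ to the features, replace the regressor $f$ by the classifier $\mathbf 1\{f(x)\ge z\}$, and average over a grid of $N$ thresholds. Level sets have also been used to bound empirical processes (Dudley, 1987; Han, 2021). Our main insight is that the threshold, once it is a feature, should be discretized *jointly* with the other features, so that a grid box has volume $1/N$ at every scale. Because the classifiers are nested, all scales together then need only $O(N)$ bits, rather than $O(N)$ bits each. The coding step is in the tradition of Birman & Solomjak (1967) and Cohen et al. (2001). We smooth convex sets by passing to their neighborhoods, as do Dudley (1974) and Bronshtein (1976).

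**Scope.** Our results are statistical, and we make no claim about running time. For planar quasiconcave regression, bounded least squares attains the optimal rate. In the other three rows of the table, the rates are attained by estimators built on finite nets, and we do not claim that least squares over the whole class attains them.

## 2 Problem Formulation

Let $d\ge2$. We consider two classes of functions $f:[0,1]^d\to[0,1]$. The class $\mathcal M_d$ consists of the functions that are nonincreasing in each coordinate; reflecting the cube gives the nondecreasing version. The class $\mathcal Q_d$ consists of the *quasiconcave* functions, for which $\{x:f(x)\ge z\}$ is convex for every $z$. We assume no continuity.

**Example 1 (Regression).** We observe $n$ i.i.d. pairs with $Y_i=f(X_i)+\xi_i$. The density of $X_i$ is bounded above and below by positive constants on $[0,1]^d$, and $\xi_i\sim\mathcal N(0,1)$ is independent of $X_i$. The minimax risk of a class $\mathcal F$ is
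$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2 .$$
For instance, a monotone quasiconcave production function of labor and capital corresponds to $\mathcal F=\mathcal Q_2\cap\mathcal M_2$.

**Example 2 (Pairwise comparisons).** Item $i$ beats item $j$ with probability $\Theta_{ij}=1-\Theta_{ji}$, and each pair of the $n$ items is compared once, independently. The matrix $\Theta$ is *strongly stochastically transitive* (SST) if the items can be ranked so that $\Theta_{il}\ge\Theta_{jl}$ for all $l$ whenever $i$ is ranked above $j$. The loss is $n^{-2}\|\hat\Theta-\Theta\|_F^2$.

### 2.1 Entropy Definitions

Norms of functions are taken under Lebesgue measure. The *covering entropy* $H_q(\varepsilon,\mathcal F)$ is the logarithm of the least number of $L_q$ balls of radius $\varepsilon$ that cover $\mathcal F$.

A *bracket* is a pair of measurable functions $f^-\le f^+$ with values in $[0,1]$. It contains $f$ if $f^-\le f\le f^+$ everywhere, and its width is $\|f^+-f^-\|_q$. The *bracketing entropy* $H_q^{[\,]}(\varepsilon,\mathcal F)$ is the logarithm of the least number of brackets of width at most $\varepsilon$ that cover $\mathcal F$. Clearly $H_q\le H_q^{[\,]}$.

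The letters $c$ and $C$ denote positive constants that may change between lines. They may depend on the dimension, the norm, the smoothness parameters and the bounds on the design density, but not on $\varepsilon$, $n$ or the grid size $N$. The same holds for $O(\cdot)$. We write $\asymp$ for equality up to such constants, for small $\varepsilon$ or large $n$. Our upper bounds on entropy hold for all $\varepsilon>0$.

### 2.2 The Critical Norm

Each class will come with a parameter $\alpha>0$. We call $p=1+1/\alpha$ its *critical exponent*. If $0\le u\le1$ on the unit cube, then $\|u\|_q\le\|u\|_p$ for $q\le p$, and $\|u\|_q^q\le\|u\|_p^p$ for $q\ge p$. Therefore
$$H_p^{[\,]}(\varepsilon,\mathcal F)\le C\varepsilon^{-(1+\alpha)}\ \text{ for all }\varepsilon
\quad\Longrightarrow\quad
H_q^{[\,]}(\varepsilon,\mathcal F)\le C\varepsilon^{-\max\{1+\alpha,\,q\alpha\}}\ \text{ for all }\varepsilon,\,q. \tag{1}$$
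It thus suffices to prove upper bounds in the critical norm.

## 3 Threshold Classifiers

Following Agarwal et al. (2019), let $h_f(x,z)=\mathbf 1\{f(x)\ge z\}$. If $Z$ is uniform on $(0,1]$, then
$$f(x)=\mathbb E_Z[h_f(x,Z)]. \tag{2}$$
Upper and lower bounds on the classifier $h_f$ therefore give a bracket for $f$.

We first study the case in which each classifier $h_f(\cdot,z)$ has a smooth graph as its decision boundary. Write $k=d-1$ and $x=(s,t)$, with $s\in[0,1]^k$ and $t\in[0,1]$.

**Definition 1 (Smooth stack).** Let $\beta\in(0,2]$ and $L\ge1$. A *$(\beta,L)$-stack* is a family of functions $\varphi_z:[-1,2]^k\to[0,1]$, indexed by $z\in(0,1]$, with two properties.

1. If $z\le z'$, then $\varphi_z\ge\varphi_{z'}$.
2. For every $z$ and every $s\in[0,1]^k$, there is an affine function $A$ with $|\varphi_z(s')-A(s')|\le L\|s'-s\|_\infty^\beta$ for all $s'\in[-1,2]^k$.

The class $\mathcal G_{\beta,L}$ consists of the functions $g$ on $[0,1]^d$ that satisfy, for some such stack and all $(s,t)$,
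$$\mathbb P_Z[t<\varphi_Z(s)]\le g(s,t)\le\mathbb P_Z[t\le\varphi_Z(s)]. \tag{3}$$
For this class we set $\alpha=k/\beta$.

Two boundaries in a stack cannot cross, so if they are close at one point, they stay close nearby. Let $u=|\varphi_z-\varphi_{z'}|$ and $s,s'\in[0,1]^k$. The two properties give
$$u(s')+u(2s-s')\le2u(s)+4L\|s-s'\|_\infty^\beta .$$
Since $u\ge0$, we obtain a version of the inequality of Glaeser (1963):
$$u(s')\le 2u(s)+4L\|s-s'\|_\infty^\beta. \tag{4}$$

## 4 Entropy of Smooth Stacks

We proceed in three steps. We discretize the pairs $(s,z)$, show that a stack has a short description on the resulting grids, and turn the description into a bracket.

### 4.1 Discretization

Let $M=4L+4$, and let $b$ be the least positive integer such that $B=b^k\ge2M+1$. Fix an integer $J\ge1$ and let $N=B^J$. For each *generation* $j=0,\dots,J$, define
$$r_j=b^{-\beta j},\qquad a_j=B^j/N.$$
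In generation $j$, we partition $[0,1]^k$ into $B^j$ *cubes* of side $b^{-j}$, nested across generations. We also partition the thresholds into *slabs* $((i-1)a_j,\,ia_j]$. Cubes shrink with $j$ while slabs grow, and the product of a cube and a slab always has volume $1/N$.

Now fix a stack. Let $Q$ be a cube of generation $j$ with center $c_Q$. The *cells* of $Q$ are the maximal sets of thresholds on which $\lfloor\varphi_z(c_Q)/r_j\rfloor$ is constant. By monotonicity in $z$, they are intervals. Eq. (4) gives them the following properties.

**Lemma 1.** *Let $Q$ be a cube of generation $j$.*

*(a) If $z,z'$ lie in one cell of $Q$, then $|\varphi_z-\varphi_{z'}|\le(2+4L)r_j$ on $Q$.*

*(b) If $s\in Q$ and $\varphi_z(s)$ varies by at most $Dr_j$ over a set of thresholds, then that set meets at most $2D+4L+2$ cells of $Q$.*

*(c) A cell of $Q$ meets at most $M$ cells of any cube of an earlier generation that contains $Q$.*

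### 4.2 Reduction to Labeled Blocks

Suppose that a cell of $Q$ contains at least one slab of generation $j$, and let $I$ be the union of all such slabs in the cell. We call $Q\times I$ a *block* of generation $j$. Its *weight* is the number of slabs in $I$.

A single generation can have on the order of $N$ blocks. The next lemma shows that all generations together have no more, up to a constant, and that few blocks are heavy. This is the step that removes the logarithms.

**Lemma 2.** *For every $w\ge1$, there are at most $2N/w$ blocks of weight at least $w$.*

We next record the approximate position of the decision boundaries over each block $Q\times I$. Pick $z_0\in I$ and take the affine approximation of $\varphi_{z_0}$ at $c_Q$. Round its coefficients to obtain a function of the form
$$P(s)=r_j\Big(n_0+\sum_{i=1}^k n_i\,b^j(s_i-c_{Q,i})\Big),\qquad n_0,\dots,n_k\in\mathbb Z. \tag{5}$$
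Rounding changes the values on $Q$ by at most $kr_j$. With $K=2+5L+k$, Lemma 1(a) then gives
$$|\varphi_z(s)-P(s)|\le Kr_j\qquad\text{for all }(s,z)\in Q\times I. \tag{6}$$
We call $P$ the *label* of the block. The *sketch* of the stack is the collection of its labeled blocks.

**Lemma 3.** *As the stack ranges over all $(\beta,L)$-stacks, at most $e^{CN}$ distinct sketches arise.*

### 4.3 Brackets and Entropy Bounds

Given a sketch and a pair $(s,z)$, take the block of the latest generation that contains $(s,z)$. If it has generation $j$ and label $P$, set $\varphi^\pm(s,z)=P(s)\pm Kr_j$. If no block contains $(s,z)$, set $\varphi^-(s,z)=0$ and $\varphi^+(s,z)=1$. Define
$$g^-(s,t)=\mathbb P_Z[t<\varphi^-(s,Z)],\qquad g^+(s,t)=\mathbb P_Z[t\le\varphi^+(s,Z)]. \tag{7}$$
These functions depend only on the sketch, and they are constant on each of finitely many polyhedral pieces. By Eq. (6), they bracket every $g$ that satisfies Eq. (3) for a stack with this sketch.

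**Lemma 4.** *For $p=1+1/\alpha$, we have $\|g^+-g^-\|_p\le CN^{-1/(1+\alpha)}$.*

For $\varepsilon<1$, take the least $J$ that makes this width at most $\varepsilon$. Then $N\le C\varepsilon^{-(1+\alpha)}$. For $\varepsilon\ge1$, one bracket suffices. Lemma 3 and Eq. (1) now yield our main bound.

**Theorem 1.** *Let $\beta\in(0,2]$, $\alpha=(d-1)/\beta$ and $1\le q<\infty$. Then*
$$H_q^{[\,]}(\varepsilon,\mathcal G_{\beta,L})\le C\varepsilon^{-\max\{1+\alpha,\,q\alpha\}} .$$

## 5 Entropy under Shape Constraints

We now reduce both shape constraints to smooth stacks.

**Monotonicity.** Viewed along the main diagonal of the cube, the boundary of each level set of $f\in\mathcal M_d$ is a Lipschitz graph. Theorem 1 applies with $\beta=1$, and gives the following result. The case $q=d/(d-1)$ is the conjecture of Gao & Wellner (2007).

**Theorem 2.** *For all $d\ge2$ and $1\le q<\infty$,*
$$H_q(\varepsilon,\mathcal M_d)\asymp H_q^{[\,]}(\varepsilon,\mathcal M_d)\asymp\varepsilon^{-\max\{d,\ q(d-1)\}}.$$

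**Quasiconcavity.** Convex level sets may have corners and may be arbitrarily thin, so we first smooth them. Let $\mathbb B$ be the closed Euclidean unit ball. Rescale the cube so that it lies in $\frac1{10}\mathbb B$, which changes norms by a constant factor, and extend each $f\in\mathcal Q_d$ by zero. For $z\in(0,1]$, let $C_z^f$ be the closure of $\{f\ge z\}$. The *dilation* of $f$ is
$$g_f(x)=\mathbb P_Z\big[x\in C_Z^f+\mathbb B\big].$$
Locally, the boundaries of the sets $C_z^f+\mathbb B$ form a stack with $\beta=2$. Moreover, passing back from dilations to the original functions never widens a bracket.

**Lemma 5.** *Let $p>1$, and let $(g^-,g^+)$ be a bracket on $\mathbb R^d$ with $g^+$ upper semicontinuous. Then all $f\in\mathcal Q_d$ with $g^-\le g_f\le g^+$ lie in one bracket of $L_p$ width at most $\|g^+-g^-\|_p$.*

**Theorem 3.** *For all $d\ge2$ and $1\le q<\infty$,*
$$H_q(\varepsilon,\mathcal Q_d)\asymp H_q^{[\,]}(\varepsilon,\mathcal Q_d)\asymp\varepsilon^{-\max\{(d+1)/2,\ q(d-1)/2\}}.$$
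*The same holds for $\mathcal Q_d\cap\mathcal M_d$.*

The second exponent is the cost of describing one convex set accurately. The first is the cost of describing $1/\varepsilon$ nested convex sets coarsely. In $L_2$, the first is strictly larger exactly when $d=2$.

## 6 Minimax Rates

**Regression.** We use two standard facts about the model of Example 1. Let $\mathcal F$ be a class of $[0,1]$-valued functions.

- If $H_2(\varepsilon,\mathcal F)\asymp\varepsilon^{-\gamma}$ with $\gamma>0$, then $R_n(\mathcal F)\asymp n^{-2/(2+\gamma)}$ (Yang & Barron, 1999).
- If $H_2^{[\,]}(\varepsilon,\mathcal F)\le C\varepsilon^{-\gamma}$ with $0<\gamma<2$ and $f\in\mathcal F$, then least squares over $\mathcal F$ satisfies $\|\hat f-f\|_2^2=O_P(n^{-2/(2+\gamma)})$ (van der Vaart & Wellner, 1996, Section 3.4.3).

By Theorems 2 and 3, we have $\gamma=2$ for $\mathcal M_2$, $\gamma=3/2$ for $\mathcal Q_2$, and $\gamma=d-1$ for $\mathcal Q_d$ with $d\ge3$. Substituting these values proves the following.

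**Theorem 4.** *In the model of Example 1,*
$$R_n(\mathcal M_2)\asymp n^{-1/2},\qquad R_n(\mathcal Q_2)\asymp n^{-4/7},\qquad R_n(\mathcal Q_d)\asymp n^{-2/(d+1)}\ \text{ for }d\ge3 .$$
*Least squares over $\mathcal Q_2$ has squared error $O_P(n^{-4/7})$. The statements about $\mathcal Q_d$ also hold for $\mathcal Q_d\cap\mathcal M_d$.*

**Pairwise comparisons.** Let $\mathcal B$ be the set of $n_1\times n_2$ matrices with entries in $[0,1]$ and nonincreasing rows and columns. Let $\mathcal P$ be the set of matrices obtained from these by permuting rows and columns.

Theorem 2 bounds the entropy of $\mathcal B$, but a union bound over permutations would bring back a logarithm. We avoid it by counting only the matrices near a given one.

**Lemma 6.** *Let $\Theta_0\in\mathcal P$, $\delta>0$ and $u\ge1$. The set $\{\Theta\in\mathcal P:\|\Theta-\Theta_0\|_F\le u\delta\}$ can be covered by at most*
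$$\exp\big(Cn_1n_2/\delta^2+C(n_1+n_2)\log(2u)\big)$$
*Frobenius balls of radius $\delta/2$, where $C$ is an absolute constant.*

**Theorem 5.** *Let $Y=\Theta+W$, where $\Theta\in\mathcal P$ and $\mathbb Ee^{\langle V,W\rangle}\le e^{\sigma^2\|V\|_F^2/2}$ for all matrices $V$. Given $\sigma>0$, there is an estimator with*
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le C\big(\sigma\sqrt{n_1n_2}+\sigma^2(n_1+n_2)\big),$$
*where $C$ is an absolute constant. In particular, the minimax risk in Example 2 is of order $1/n$.*

In summary, one bound on nested threshold classifiers determines the entropies of both shape constraints and all four rates in the table. We leave open whether polynomial-time estimators attain these rates.

## References

Agarwal, A., Dudík, M., and Wu, Z. S. Fair regression: Quantitative definitions and reduction-based algorithms. *ICML*, 2019.

Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

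Birman, M. S. and Solomjak, M. Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

Bronshtein, E. M. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

Brunel, V.-E. Adaptive estimation of convex polytopes and convex sets from noisy data. *Electron. J. Stat.*, 2013.

Chatterjee, S., Guntuboyina, A., and Sen, B. On matrix estimation under monotonicity constraints. *Bernoulli*, 2018.

Cohen, A., DeVore, R., Petrushev, P., and Xu, H. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 1999.

Cohen, A., Dahmen, W., Daubechies, I., and DeVore, R. Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*, 2001.

Deng, H. and Zhang, C.-H. Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.*, 2020.

Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

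Dudley, R. M. Universal Donsker classes and metric entropy. *Ann. Probab.*, 1987.

Flammarion, N., Mao, C., and Rigollet, P. Optimal rates of statistical seriation. *Bernoulli*, 2019.

Gao, F. and Wellner, J. A. Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.*, 2007.

Glaeser, G. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.

Han, Q. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.*, 2021.

Han, Q., Wang, T., Chatterjee, S., and Samworth, R. J. Isotonic regression in general dimensions. *Ann. Statist.*, 2019.

Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

Mao, C., Weed, J., and Rigollet, P. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018.

Mao, C., Pananjady, A., and Wainwright, M. J. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 2020.

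Mukherjee, S., Patra, R. K., Johnson, A. L., and Morita, H. Least squares estimation of a quasiconvex regression function. *J. R. Stat. Soc. B*, 2024.

Shah, N. B., Balakrishnan, S., Guntuboyina, A., and Wainwright, M. J. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Trans. Inf. Theory*, 2017.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Proofs of Lemmas 1–4

**Proof of Lemma 1.** For $s,s'\in Q$, Eq. (4) gives $u(s')\le2u(s)+4Lr_j$. Taking $s=c_Q$ proves (a).

For (b), take $s'=c_Q$. Then $\varphi_z(c_Q)/r_j$ varies by at most $2D+4L$, so its integer part takes at most $2D+4L+2$ values.

For (c), let the earlier cube have generation $i<j$. It contains $c_Q$, and $\varphi_z(c_Q)$ varies by at most $r_j\le r_i$ over a cell of $Q$. Apply (b) to the earlier cube with $s=c_Q$ and $D=1$. ∎

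**Proof of Lemma 2.** Fix $s\in[0,1]^k$. Consider the finite family of blocks $Q\times I$ that have $s\in Q$ and weight at least $w$. Give each of them the charge $a_j$, where $j$ is its generation, and let $S(s)$ be the total charge.

Call a block in the family *terminal* if its interval is disjoint from the intervals of all later-generation blocks in the family. The intervals of terminal blocks are pairwise disjoint. Within one generation this holds because they lie in different cells of the same cube, and across generations it holds by definition. Each interval has length at least $w$ times its charge, so the terminal blocks have total charge at most $1/w$.

The interval of every other block meets that of some later block in the family. By Lemma 1(c), the interval of a block of generation $j$ meets those of at most $M$ blocks of each generation $i<j$. These have total charge at most
$$M\sum_{i<j}a_i\le\frac{Ma_j}{B-1}\le\frac{a_j}2 .$$
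Hence the nonterminal blocks have total charge at most $S(s)/2$. It follows that $S(s)\le1/w+S(s)/2$, so $S(s)\le2/w$.

Finally, integrate over $s$. Every block of weight at least $w$ contributes $a_jB^{-j}=1/N$ to $\int S(s)\,ds$, so there are at most $2N/w$ of them. ∎

**Proof of Lemma 3.** We arrange the blocks in a forest and encode it with $O(N)$ bits.

*Parents.* Let $Q\times I$ be a block of generation $j\ge1$, and let $Q'\supset Q$ be the cube of generation $j-1$. The interval $I$ contains at least $B$ slabs of generation $j-1$. By Lemma 1(c), it meets at most $M$ cells of $Q'$. Cells are intervals, so at most $M-1<B$ of these slabs meet more than one cell. Some slab therefore lies within one cell, which means that there is a block $Q'\times I'$ with $I\cap I'\neq\emptyset$. Choose one such block as the parent.

*Number of children.* By Lemma 1(a), $\varphi_z(c_Q)$ varies by at most $(2+4L)b^\beta r_j$ over $I'$. By Lemma 1(b), $I'$ meets $O(1)$ cells of each of the $B$ subcubes $Q$ of $Q'$. Thus every block has $O(1)$ children.

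*Encoding a child.* Suppose that the parent is known, with weight $w'$ and label $P'$. We specify a child of weight $w$ as follows.

- Its cube is one of $B$ possibilities.
- Its weight takes $O(\log(2w))$ bits in a self-delimiting code.
- Its interval consists of $w$ consecutive slabs and meets $I'$, which itself meets at most $w'$ slabs of generation $j$. This leaves at most $w+w'$ positions.
- Eq. (6), applied at a threshold in $I\cap I'$, shows that its label satisfies $|P-P'|\le K(1+b^\beta)r_j$ on $Q$. Only $O(1)$ functions of the form (5) do so.

*Total length.* Generation $0$ has at most two cells, and its labels are bounded by $K+1$. Its blocks therefore take $O(\log N)$ bits. We then visit the blocks in breadth-first order, writing for each the number of its children and their descriptions. Since each block has $O(1)$ children, the total length is $O(\log N+\sum\log_2(2w))$, where the sum is over all blocks. By Lemma 2,
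$$\sum\log_2(2w)\le\#\{\text{blocks}\}+\sum_{i\ge0}\#\{\text{blocks of weight}\ge2^i\}\le2N+4N.$$
The code determines the sketch, which proves the lemma. ∎

**Proof of Lemma 4.** The *tube* of a block $Q\times I$ of generation $j$ with label $P$ is the set
$$\{(s,t):s\in Q,\ |t-P(s)|\le Kr_j\}.$$
Let $T_j$ be the union of the tubes of generation $j$.

Fix $(s,t)$. The gap $g^+(s,t)-g^-(s,t)$ is the measure of the set of $z$ with $\varphi^-(s,z)\le t\le\varphi^+(s,z)$. Let $Z_j$ be the part of this set for which the latest block containing $(s,z)$ has generation $j$. Then $Z_j$ is empty unless $(s,t)\in T_j$.

In any cell of generation $i$, the thresholds not covered by a block of that generation have measure at most $2a_i$. In particular, the thresholds $z$ for which no block contains $(s,z)$ have measure at most $4a_0=4/N$.

Let $j<J$. For $z\in Z_j$, Eq. (6) gives $|\varphi_z(s)-t|\le2Kr_j=2Kb^\beta r_{j+1}$. By Lemma 1(b), $Z_j$ meets $O(1)$ cells of the generation-$(j+1)$ cube containing $s$. It avoids the blocks of that cube, so its measure is $O(a_{j+1})=O(a_j)$. The measure of $Z_J$ is at most $1=a_J$. Since the $a_j$ grow geometrically,
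$$g^+-g^-\le\frac4N+C\sum_{j=0}^Ja_j\mathbf 1_{T_j}\le\frac4N+2C\max_j\,a_j\mathbf 1_{T_j}.$$

We have $r_j=B^{-j/\alpha}$, so a tube of generation $j$ has volume $2Kr_jB^{-j}=2KB^{-jp}$. Also $a_j^p=B^{jp}N^{-p}$. Every block therefore contributes at most $2KN^{-p}$ to $\sum_ja_j^p\operatorname{vol}(T_j)$, whatever its generation. There are at most $2N$ blocks by Lemma 2, so
$$\|g^+-g^-\|_p^p\le CN^{1-p}=CN^{-1/\alpha}.$$
The lemma follows because $\alpha p=1+\alpha$. ∎

## B Proof of Lemma 5

Let $\mathcal E$ be the set of $f\in\mathcal Q_d$ with $g^-\le g_f\le g^+$, and assume that it is nonempty. Define
$$f^-(x)=\inf_{f\in\mathcal E}f(x),\qquad f^+(x)=\inf_{v\in\mathbb B}g^+(x+v).$$
The first function is quasiconcave and the second is upper semicontinuous, so both are Lebesgue measurable. Since $g_f(x+v)\ge f(x)$ for all $v\in\mathbb B$, they bracket $\mathcal E$.

We claim that, for $0<z'<z\le1$,
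$$\operatorname{vol}\{f^+\ge z,\ f^-<z'\}\le\operatorname{vol}\{g^+\ge z,\ g^-\le z'\}. \tag{8}$$
If $C_{z'}^f$ is empty for some $f\in\mathcal E$, then $g^-\le g_f\le z'$ everywhere, and Eq. (8) follows from $f^+\le g^+$.

Otherwise, define the finite convex function
$$\psi(x)=\sup_{f\in\mathcal E}\operatorname{dist}(x,C_{z'}^f).$$
The interior of the convex set $\{\psi=0\}=\bigcap_fC^f_{z'}$ lies in every set $\{f\ge z'\}$, because a convex set contains the interior of its closure. Its boundary is null. It thus suffices to bound the volume of $U=\{f^+\ge z,\ \psi>0\}$.

Let $x\in U$. Choose $f_i\in\mathcal E$ with $0<\operatorname{dist}(x,C_{z'}^{f_i})\to\psi(x)$. Let $v_i$ be the unit vector pointing to $x$ from its nearest point in $C_{z'}^{f_i}$. For all $y$,
$$\psi(y)\ge\operatorname{dist}(x,C_{z'}^{f_i})+\langle v_i,y-x\rangle .$$
Any limit point $v(x)$ of the $v_i$ is therefore a unit subgradient of $\psi$ at $x$.

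Put $y(x)=x+v(x)$. Then $g^+(y(x))\ge f^+(x)\ge z$. Moreover $\psi(y(x))\ge\psi(x)+1>1$, so $y(x)\notin C_{z'}^f+\mathbb B$ for some $f\in\mathcal E$. The sets $C^f_z$ are nested, so $g^-(y(x))\le g_f(y(x))\le z'$. Hence $y$ maps $U$ into the set on the right of Eq. (8).

Subgradients of a convex function satisfy $\langle v(x)-v(x'),x-x'\rangle\ge0$, so $\|y(x)-y(x')\|_2\ge\|x-x'\|_2$. Thus $U$ is the image of a subset of that set under a $1$-Lipschitz map. Such maps do not increase outer Lebesgue measure, which proves Eq. (8).

Finally, for $0\le u^-\le u^+\le1$ and $p>1$,
$$(u^+-u^-)^p=p(p-1)\iint_{0<z'<z\le1}(z-z')^{p-2}\,\mathbf 1\{u^+\ge z,\ u^-<z'\}\,dz'\,dz,$$
and the same identity holds with $u^-\le z'$ in the indicator. Integrating Eq. (8) against this kernel gives $\|f^+-f^-\|_p^p\le\|g^+-g^-\|_p^p$. ∎

## C Proofs of Theorems 2 and 3

**Upper bound for monotone functions.** Use the coordinates $t=x_d$ and $s_i=x_i-x_d$ for $i\le k$. For $f\in\mathcal M_d$ and $s\in\mathbb R^k$, define
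$$\varphi_z(s)=\max\Big\{0,\ \sup_{y:\,f(y)\ge z}\min\{y_d,\ y_1-s_1,\dots,y_k-s_k\}\Big\},$$
where $\sup\emptyset=-\infty$. These functions take values in $[0,1]$, are $1$-Lipschitz under $\|\cdot\|_\infty$, and are nonincreasing in $z$.

Let $x\in[0,1]^d$ have coordinates $(s,t)$. If $f(x)\ge z$, then taking $y=x$ shows that $t\le\varphi_z(s)$. If $t<\varphi_z(s)$, then some $y$ with $f(y)\ge z$ exceeds $x$ in every coordinate, so $f(x)\ge z$. By Eq. (2), $f$ satisfies Eq. (3).

Extend $f$ to the rest of $[-1,1]^k\times[0,1]$ by the left side of Eq. (3), and rescale $[-1,1]^k$ to $[0,1]^k$. The result lies in $\mathcal G_{1,2}$. The changes of variables have constant Jacobians, so Theorem 1 with $\alpha=d-1$ gives the upper bound of Theorem 2.

**Upper bound for quasiconcave functions.** Let $\alpha=(d-1)/2$ and $p=1+1/\alpha$. We first bracket the dilations. Every nonempty set $C_z^f+\mathbb B$ contains $0.9\,\mathbb B$ and lies in $1.1\,\mathbb B$. Hence $g_f$ is constant on $0.9\,\mathbb B$ and vanishes outside $1.1\,\mathbb B$.

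Let $\eta=1/(10\sqrt d)$. For a unit vector $e$, choose orthonormal coordinates $(s,t)$ with $t=\langle x,e\rangle$, and consider the box
$$\|s\|_\infty\le\eta,\qquad \tfrac12\le t\le\tfrac32 .$$
By compactness, finitely many such boxes cover the shell $0.9\le\|x\|_2\le1.1$. Their number depends only on $d$.

Fix one box. If $C_z^f$ is empty, let $\varphi_z\equiv\frac12$. Otherwise, for $\|s\|_\infty\le3\eta$, let
$$\varphi_z(s)=\max_{(y,\tau)\in C_z^f}\Big(\tau+\sqrt{1-\|s-y\|_2^2}\Big).$$
Here $\|s-y\|_2\le0.4$, so $\varphi_z(s)\in[0.8,1.1]$. A point $(s,t)$ of the box lies in the nonempty set $C_z^f+\mathbb B$ exactly when $t\le\varphi_z(s)$. The family $\varphi_z$ is nonincreasing in $z$, and $g_f$ satisfies Eq. (3) on the box.

To check smoothness, let $C_z^f$ be nonempty and fix $s$ with $\|s\|_\infty\le\eta$. The function $\varphi_z$ is concave, being the upper boundary of a convex set. So there is an affine $A\ge\varphi_z$ with equality at $s$. Let $\rho(s')=\tau+\sqrt{1-\|s'-y\|_2^2}$, where $(y,\tau)$ attains the maximum at $s$. Then $\rho\le\varphi_z\le A$ with equality at $s$, so $A$ is the tangent to $\rho$ at $s$. The Hessian of $\rho$ is bounded by an absolute constant when $\|s'-y\|_2\le0.4$. Therefore
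$$0\le A(s')-\varphi_z(s')\le A(s')-\rho(s')\le C\|s'-s\|_2^2\qquad\text{for }\|s'\|_\infty\le3\eta .$$
After the box is mapped affinely onto $[0,1]^d$, the restriction of $g_f$ thus lies in $\mathcal G_{2,L}$, with $L$ depending only on $d$.

Let $\varepsilon\le1$. On $0.9\,\mathbb B$, use $\lceil1/\varepsilon\rceil$ constant brackets. At each remaining point of the shell, use the brackets (7) of the first box that contains it. Elsewhere use zero. By Lemmas 3 and 4, this covers all dilations with $\exp(C\varepsilon^{-(1+\alpha)})$ brackets of $L_p$ width $C\varepsilon$.

Each upper function $g^+$ is continuous outside a null set. Replacing it by its upper semicontinuous envelope therefore leaves the width unchanged. Lemma 5 now gives $H_p^{[\,]}(\varepsilon,\mathcal Q_d)\le C\varepsilon^{-(1+\alpha)}$, and Eq. (1) gives the upper bound of Theorem 3.

**Lower bounds.** The lower bound for $\mathcal M_d$ is due to Gao & Wellner (2007). The following construction recovers it with $\beta=1$, and gives the bound for $\mathcal Q_d\cap\mathcal M_d$ with $\beta=2$.

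Fix a nonzero smooth function $\chi$ supported in $(0,1)^k$, with $0\le\chi\le1/4$, first partial derivatives at most $1/(8k)$ in absolute value, and Hessian of operator norm at most $1/(4k)$. Take integers $m\ge8$ and $1\le R\le m^\beta$. Given bits $\omega_{l,i}$, for $l=1,\dots,R$ and $i\in\{0,\dots,m-1\}^k$, define
$$\varphi^l(s)=\frac34-\frac1{8k}\sum_{j=1}^k(s_j+s_j^2)+m^{-\beta}\Big(-\frac l4+\sum_i\omega_{l,i}\,\chi(ms-i)\Big),$$
$$f_\omega(s,t)=\frac1R\sum_{l=1}^R\mathbf 1\{t\le\varphi^l(s)\}.$$
On $[0,1]^k$ we have $\frac34\ge\varphi^1\ge\dots\ge\varphi^R\ge\frac14$. Each $\varphi^l$ is nonincreasing in every coordinate, and it is concave when $\beta=2$. Hence $f_\omega\in\mathcal M_d$, and also $f_\omega\in\mathcal Q_d$ when $\beta=2$.

Flipping one bit changes $f_\omega$ by $1/R$ on a region of volume $m^{-k-\beta}\int\chi$. The regions of different bits are disjoint. By the Varshamov–Gilbert bound, there are at least $2^{Rm^k/8}$ bit vectors at pairwise Hamming distance at least $Rm^k/8$. The corresponding functions satisfy
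$$\|f_\omega-f_{\omega'}\|_q^q\ge cR^{1-q}m^{-\beta}.$$
Taking $R=1$ and $m\asymp\varepsilon^{-q/\beta}$ gives $H_q\ge c\varepsilon^{-q\alpha}$. Taking $R=m^\beta$ and $m\asymp\varepsilon^{-1/\beta}$ gives $H_q\ge c\varepsilon^{-(1+\alpha)}$. Together these match the upper bounds. ∎

## D Proofs of Lemma 6 and Theorem 5

Throughout this appendix, $\|\cdot\|$ is the Euclidean or Frobenius norm. For permutations $\pi$ and $\tau$, the matrix $A^{\pi,\tau}$ has entries $A_{\pi(i),\tau(j)}$.

**Proof of Lemma 6.** After permuting rows and columns, we may assume that $\Theta_0\in\mathcal B$. Let $\eta=\delta/6$.

Identify each matrix in $\mathcal B$ with a step function in $\mathcal M_2$. This divides distances by $\sqrt{n_1n_2}$. By Theorem 2, $\mathcal B$ has an $\eta$-net $\mathcal A\subset\mathcal B$ with $\log|\mathcal A|\le Cn_1n_2/\delta^2$.

Every $\Theta$ in the set to be covered is within $\eta$ of some $A^{\pi,\tau}$ with $A\in\mathcal A$, and then $\|A^{\pi,\tau}-\Theta_0\|\le2u\delta$. Sorting two vectors does not increase the distance between them. Sorting within each row therefore gives $\|A^{\pi,\mathrm{id}}-\Theta_0\|\le2u\delta$. Sorting next within each column gives $\|A-\Theta_0\|\le2u\delta$. By the triangle inequality, and by the same argument with rows and columns exchanged,
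$$\|A^{\pi,\mathrm{id}}-A\|\le4u\delta,\qquad\|A^{\mathrm{id},\tau}-A\|\le4u\delta. \tag{9}$$

Fix $A$, whose rows satisfy $A_1\ge\dots\ge A_{n_1}$ entrywise, and let $\rho^2=\eta^2/n_1$. Scan the rows in order, and start a new group whenever the current row is farther than $\rho$ from the first row of the current group. Let $\kappa(i)$ be the index of the group containing row $i$. Since the rows are ordered, any two rows in one group are within $\rho$ of each other.

For nonnegative vectors, the squared norm of a sum is at least the sum of the squared norms. Apply this to the differences between first rows of consecutive groups lying between rows $i$ and $i'$. We obtain
$$\|A_i-A_{i'}\|^2\ge\big(|\kappa(i)-\kappa(i')|-1\big)\rho^2 .$$
By Eq. (9), the integers $D_i=\kappa(\pi(i))-\kappa(i)$ therefore satisfy
$$\sum_i|D_i|\le n_1+16u^2\delta^2/\rho^2=n_1(1+576u^2).$$
At most $2^{n_1}\binom{n_1+T}{n_1}$ vectors in $\mathbb Z^{n_1}$ have $\ell_1$ norm at most an integer $T$. So there are at most $(Cu^2)^{n_1}$ possible vectors $D$.

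Choose one representative permutation for each vector $D$ that occurs. If $\pi'$ represents $\pi$, then rows $\pi(i)$ and $\pi'(i)$ lie in the same group for every $i$. Hence $\|A^{\pi,\tau}-A^{\pi',\tau}\|\le\eta$ for every $\tau$.

The same argument for columns gives at most $(Cu^2)^{n_2}$ representatives $\tau'$, with $\|A^{\pi',\tau}-A^{\pi',\tau'}\|\le\eta$. Thus $\Theta$ is within $3\eta=\delta/2$ of one of at most $|\mathcal A|(Cu^2)^{n_1+n_2}$ matrices $A^{\pi',\tau'}$. ∎

**Proof of Theorem 5.** Let
$$\delta^2=C_1\big(\sigma\sqrt{n_1n_2}+\sigma^2(n_1+n_2)\big)$$
for a large absolute constant $C_1$. Let $\mathcal S\subset\mathcal P$ be a maximal set whose pairwise distances exceed $\delta$. The estimator $\hat\Theta$ is an element of $\mathcal S$ nearest to $Y$.

By maximality, some $\Theta_0\in\mathcal S$ is within $\delta$ of $\Theta$. Consider $\Theta'\in\mathcal S$ with $\Delta=\|\Theta'-\Theta_0\|\ge4\delta$. If $\hat\Theta=\Theta'$, then $\|Y-\Theta'\|\le\|Y-\Theta_0\|$, and so
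$$\langle W,\Theta'-\Theta_0\rangle\ge\Delta^2/2-\delta\Delta\ge\Delta^2/4 .$$
By the Chernoff bound, this has probability at most $\exp(-\Delta^2/(32\sigma^2))$.

A ball of radius $\delta/2$ contains at most one element of $\mathcal S$. For each integer $u\ge4$, Lemma 6 and a union bound therefore give
$$\mathbb P\big[u\delta\le\|\hat\Theta-\Theta_0\|<(u+1)\delta\big]\le\exp\Big(\frac{Cn_1n_2}{\delta^2}+C(n_1+n_2)\log(2u+2)-\frac{u^2\delta^2}{32\sigma^2}\Big).$$
Our choice of $\delta$ ensures that
$$\frac{n_1n_2}{\delta^2}\le\frac{\delta^2}{C_1^2\sigma^2},\qquad 2\le n_1+n_2\le\frac{\delta^2}{C_1\sigma^2}.$$
For large $C_1$, the probability is thus at most $\exp(-u^2\delta^2/(64\sigma^2))\le e^{-u^2}$. Summing over $u$ gives $\mathbb E\|\hat\Theta-\Theta_0\|^2\le C\delta^2$. Since $\|\Theta_0-\Theta\|\le\delta$, the first claim follows.

For Example 2, note that an SST matrix lies in $\mathcal P$: order its rows from strongest to weakest and its columns from weakest to strongest. Let $Y_{ij}$ indicate that $i$ beat $j$, and set $Y_{ii}=1/2$. Then
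$$\langle V,W\rangle=\sum_{i<j}(V_{ij}-V_{ji})W_{ij},$$
so Hoeffding's lemma gives the noise condition with $\sigma=1$. The first claim yields $n^{-2}\,\mathbb E\|\hat\Theta-\Theta\|^2\le C/n$. Shah et al. (2017, Theorem 1) prove that every estimator has worst-case risk at least $c/n$ over SST matrices, which completes the proof. ∎
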